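\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\al}{\bm\alpha}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{Predecessor-Only Trail Following under Load Uncertainty: Optimal Error Growth for Linear Laws and Bounded Errors with Adaptive Feedforward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle that steers along its predecessor's trail inherits that vehicle's lateral error and adds its own. The usual remedy is information from the leader. This paper studies what is possible without it when the only imperfection is that loads and tire stiffness are unknown. The models are linearized, speed and loads are constant, measurements are exact, and roads have bounded curvature and any length. For the loaded bicycle model with fixed stabilizing feedback, we give an adaptive feedforward that bounds the errors for every convoy length, learning transient included. It needs a small probing signal, a sufficiently large fixed gap and a common origin of arc length. No linear feedforward with finite preview and polynomially bounded amplification can do this, even if it varies with position and from vehicle to vehicle: the least worst-case error of $N$ followers has order $\ln^2N$. For a sampled model in which the load is one gain in $[1-\mu,1+\mu]$, we allow all linear laws with finite preview and find the constant. If the gains are independent with a common density bounded below, the least root-mean-square error is asymptotic to $\bar\kappa\tau^2\ln^2N/(32\arcosh^2(1/\mu))$, where $\bar\kappa$ is the curvature bound and $\tau$ the sampling distance. The least worst-case error is asymptotically between one and four times this value.
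\end{abstract}

\section{Introduction}

When lane markings are hidden, a convoy can stay on the road if each vehicle steers along the positions recorded by the vehicle ahead \cite{liu}. The followers then need neither a map nor a link to the leader, but every tracking error is copied to the vehicles behind. Unknown loads are a persistent source of such errors, because they change the steering that a curve requires \cite{kumar}.

For spacing control, Seiler et al.\ showed that identical linear controllers that use only the gap to the predecessor amplify disturbances \cite{seiler}. Farnam and Sarlette proved an impossibility result for identical nonlinear controllers with relative measurements and a disturbance on every vehicle \cite{farnam}. For lateral control, Liu et al.\ \cite{liu} and Somisetty and Darbha \cite{somisetty} added the leader's trail to the reference. Li et al.\ compared vehicles at equal arc length. They found that tracking the predecessor can accumulate errors under parameter uncertainty, and that tracking a communicated desired path prevents this \cite{li1,li2}. Adaptive platoon designs have relied on leader information \cite{swaroop}, or have attained string stability asymptotically \cite{wen}.

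The closest work is that of Kumar, Li and Darbha \cite{kumar}. For their shift-invariant law, they proved that predecessor-only errors grow at least as a power of the convoy length on roads that end turned or shifted, even when nothing is amplified. They also showed that the offsets due to load add up linearly. Their adaptive law removes these offsets, but in their simulations the errors made at curve entries still accumulate. They conclude that leader information is needed.

This leaves two questions. Does load uncertainty force accumulation under every linear design, and at what rate? Can adaptation stop it without the leader? We answer both in a setting that is, like theirs, linearized and free of noise. Speed and loads are constant, and all vehicles share the arc-length coordinate $l$. The following terms are used.
\begin{itemize}
\item The leader is vehicle $0$ and the followers are vehicles $1,\dots,N$. Only the leader sees the desired path. A follower sees its own motion and the \emph{trail} of its predecessor, the path that vehicle actually drove.
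\item A law has \emph{preview} $L$ if at position $l$ it uses the trail only up to $l+L$.
\item The \emph{knots} are the points $l=jh$, $j\in\mathbb Z$, for a chosen spacing $h$. A \emph{block} is the interval between consecutive knots, and a \emph{chord} joins the points of a trail at its two ends.
\end{itemize}
Our results are the following.
\begin{enumerate}
\item \emph{The exact cost of an unknown load.} In a sampled model with one uncertain gain, we determine the least root-mean-square error of all linear laws with finite preview, up to a factor $1+o(1)$ (Theorem~\ref{thm:exact}). The gains are independent, with a common density bounded below. The error is a constant times $\ln^2N$. The lower bound allows arbitrary coefficients that vary with position and vehicle, while the upper bound is attained by identical followers. For worst-case loads we determine the constant only within a factor of four.
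\item \emph{The loaded bicycle.} For the vehicle, actuator and feedback of \cite{kumar}, the least worst-case error has order $\ln^2N$ among linear feedforward laws with finite preview and polynomially bounded amplification (Theorem~\ref{thm:bike}). An arbitrarily small unknown mass makes the errors unbounded, but their growth can be made far slower than linear.
\item \emph{Bounded errors without the leader.} For the same vehicle and feedback, identical adaptive feedforward laws bound the errors and steering angles uniformly in $N$ (Theorem~\ref{thm:adapt}). This holds from the start of the drive, for unknown loads and tires that differ between vehicles. The law uses a probing signal and a sufficiently large gap, both independent of $N$.
\end{enumerate}

Several ingredients are classical. The constant $\arcosh(1/\mu)$ is that of Tannenbaum's gain margin problem \cite{tannenbaum} and of Polyak's heavy-ball method \cite{polyak}; Wu et al.\ explain the link for a single loop \cite{wu}. Determinants have been used to extend Bode's integral to time-varying loops \cite{iglesias}. We also use Hoeffding's projection \cite{hoeffding}, the Bernstein--Walsh and two-constants arguments \cite{ransford}, the zero-effort miss of guidance theory \cite{zarchan}, and normalized gradient estimation \cite{ioannou}. The fact that straight lines are followed exactly under every load is taken from \cite[Prop.~2]{kumar}.

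\section{Model and controller}

\subsection{Loaded bicycle model}

Primes denote $d/dl$. The desired path has curvature $\kappa$, with $|\kappa|\le\bar\kappa$ everywhere and $\kappa=0$ for $l\le0$. Define $y_*$ by $y_*''=\kappa$ and $y_*=0$ for $l\le0$. We call any such $y_*$ a \emph{road}. If vehicle $i$ has lateral error $e_i$ and heading error $\tilde\psi_i$, put $y_i=y_*+e_i$ and $\psi_i=y_*'+\tilde\psi_i$. The function $y_i$ represents its trail, and we write $y_{-1}=y_*$. All trails vanish for sufficiently negative $l$.

Dropping the index, let $\x=[y\ \ \psi]^T$ and let $\delta$ be the steering angle. The model is
\begin{equation}
\x''=\Omega\al,\qquad
\al=\begin{bmatrix}\alpha_f\\\alpha_r\end{bmatrix}=\begin{bmatrix}\delta+\psi-y'-a\psi'\\\psi-y'+b\psi'\end{bmatrix},\qquad
\Omega=\frac{\mathbf M_L^{-1}}{V^2}\begin{bmatrix}C_f&C_r\\aC_f&-bC_r\end{bmatrix}.
\label{eq:bike}
\end{equation}
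Here $V$ is the speed, $a,b>0$ are the distances from the unladen center of mass to the axles, and $C_f,C_r>0$ are the cornering stiffnesses. The mass matrix $\mathbf M_L\succ0$ includes the load, and equals $\operatorname{diag}(M_0,I_0)$ without load. This is \cite[Eq.~(2)]{kumar} in the variables $y,\psi$, with the curvature-rate term retained. The actuator and the command are
\begin{equation}
V^2\delta''+2\zeta_\delta\omega_\delta V\delta'+\omega_\delta^2\delta=\omega_\delta^2\delta_c,\qquad
\delta_c=f-k_ey-k_\psi\psi-k_\omega V\psi'.
\label{eq:cmd}
\end{equation}
The \emph{feedforward} $f$ collects every term that depends on the predecessor's trail.

Loads and tires enter only through $\Omega$. Each vehicle has its own unknown $\Omega$ in a known compact set $\Theta$ of matrices of the form \eqref{eq:bike}. We assume that the feedback gains are stabilizing for all $\Omega\in\Theta$, which implies $k_e\ne0$. Let $T_\Omega(s)$ be the transfer function from $f$ to $y$. For an affine function $c$, the input $f=k_ec+k_\psi c'$ admits the solution $y=c$, $\psi=c'$, $\delta=0$. Hence
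\begin{equation}
T_\Omega(s)(k_e+k_\psi s)=1+O(s^2)\quad\text{for every }\Omega\in\Theta.
\label{eq:lines}
\end{equation}

A \emph{linear feedforward} assigns to each vehicle a linear map $y_{i-1}\mapsto f_i$ with finite preview. The map may depend on $i$ and $N$ and need not be shift invariant, but it does not depend on the loads. The resulting map $Q_i:y_{i-1}\mapsto y_i$ is assumed to be defined on continuous trails. The \emph{amplification} is the largest peak-to-peak gain of $Q_j\cdots Q_{i+1}$, over $0\le i<j\le N$ and all parameters in $\Theta$.

\subsection{Model with one uncertain coefficient}

In steady cornering, load and tires change only the steering needed per unit curvature \cite[Prop.~1]{kumar}. The simplest model that keeps this effect samples the trail at $l=k\tau$:
\begin{equation}
\Delta y_i(k):=y_i(k+1)-2y_i(k)+y_i(k-1)=g_iu_i(k),\qquad g_i\in[1-\mu,1+\mu],
\label{eq:one}
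\end{equation}
with $0<\mu<1$. Roads are now sequences with $|\Delta y_*|\le\bar\kappa\tau^2$ that vanish for $k\le0$. A \emph{linear law} has the form
\begin{equation}
u_i(k)=\sum_{k'\le k+L}F_i(k,k')y_{i-1}(k')-\sum_{k'\le k}K_i(k,k')y_i(k'),\qquad L<\infty,
\label{eq:lin}
\end{equation}
with arbitrary coefficients that do not depend on the loads or the road. Both feedback and feedforward are free, and the amplification is unrestricted. If $g_i$ were known, $u_i=\Delta y_{i-1}/g_i$ would give zero error. Any growth in this model is therefore caused by the uncertainty.

\paragraph*{Error measures} In either model, $E_\infty$ is the supremum of $|e_i|$ over roads, positions, vehicles $i\le N$ and loads. For random loads, $E_2$ is the supremum of $(\Ex e_i^2)^{1/2}$ over roads, positions and vehicles. Thus $E_2\le E_\infty$. We write $Y_i^j=y_i(jh)$, and $\Pi y$ for the polygon formed by the chords of $y$.

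\section{Accumulation under linear laws}

\subsection{Averaging over the loads}

Both lower bounds start from the same observation: if the convoy is accurate, some vehicle's load has almost no influence on it. Consider either model under linear control, with $\tau=1$ and $h$ an integer in the sampled case. Suppose that the loads are described by independent scalars $g_0,\dots,g_N$ with common distribution $\pi$.

For $\xi\in\mathbb R^n$, put $\xi_0=\xi_{n+1}=0$. Define a test path that takes the value $\xi_j$ and has zero slope at knot $j$, and that vanishes outside $[0,(n+1)h]$. In each block it consists of two parabolic arcs of equal length and opposite curvature. Its peak is $\|\xi\|_\infty$ and its curvature is at most $8\|\xi\|_\infty/h^2$. Let $S$ be the $n\times n$ matrix that maps $\xi$ to $(Y_N^1,\dots,Y_N^n)$, and put
\[
\bar S=\Ex S,\qquad S_i(g)=\Ex[S\mid g_i=g],\qquad \vartheta=\frac{8E_2}{\bar\kappa h^2}.
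\]

\begin{lemma}[An insensitive vehicle]
\label{lem:avg}
If $\vartheta<1$, there is $i\in\{1,\dots,N\}$ such that $D(g)=\det(\bar S-S_i(g))$ satisfies
\begin{equation}
\int|D|^{2/n}\,d\pi\le\frac1N,\qquad\text{while}\qquad|\det\bar S|\ge(1-\vartheta)^n.
\label{eq:avg}
\end{equation}
\end{lemma}

\begin{proof}
For $\xi\in\{\pm1\}^n$, the test path multiplied by $\bar\kappa h^2/8$ is a road. Hence every component of $(S-I)\xi$ has mean square at most $\vartheta^2$. It follows that each row of $\bar S-I$ has $\ell_1$ norm at most $\vartheta$. All eigenvalues of $\bar S$ then lie within $\vartheta$ of $1$, which gives the second inequality.

Averaging over $\xi\in\{\pm1\}^n$ gives $\Ex\|S-I\|_F^2\le n$ in the Frobenius norm. The random matrices $S_i(g_i)-\bar S$ are the projections of $S-\bar S$ on mutually orthogonal subspaces of $L^2$, so
\[
\sum_{i=1}^N\int\|S_i(g)-\bar S\|_F^2\,d\pi\le\Ex\|S-\bar S\|_F^2\le n.
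\]
Some term is at most $n/N$. The arithmetic--geometric mean inequality for the squared singular values gives $|D|^{2/n}\le\|S_i-\bar S\|_F^2/n$.
\end{proof}

Let $L$ bound the previews of all vehicles, including the leader. Vehicle $i$ is at rest up to position $-(i+1)L$, and its trail beyond $nh+(N-i)L$ does not affect $S$. The \emph{window} between these positions has length
\begin{equation}
\Lambda=nh+(N+1)L,\qquad\text{so that }\Lambda/n\to h\text{ as }n\to\infty.
\label{eq:window}
\end{equation}
The parameter will be chosen so that the fictitious value $g=0$ describes a vehicle that cannot turn. Then $S_i(0)=0$ and $D(0)=\det\bar S$. Thus $D$ is small on the true loads and large at $0$, and causality limits how fast it can grow in between.

\subsection{The exact rate for one coefficient}

Let $\rho=\exp\arcosh(1/\mu)$, so that $\rho+1/\rho=2/\mu$, and put
\[
E_0(N)=\frac{\bar\kappa\tau^2}{8}\Bigl(\frac{\ln N}{\ln\rho}\Bigr)^2.
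\]

\begin{theorem}[Optimal linear growth]
\label{thm:exact}
In \eqref{eq:one}, let the $g_i$ be independent with a common distribution $\pi$ whose density is bounded below by a positive constant on $[1-\mu,1+\mu]$.
\begin{enumerate}
\item[(a)] There is $K$, depending only on $\mu$ and $\pi$, such that every linear law satisfies
\begin{equation}
E_\infty\ge E_2\ge\frac{\bar\kappa\tau^2h^2}{8}\Bigl(1-\frac{K\rho^h}{\sqrt N}\Bigr)\quad\text{for all integers }h\ge1.
\label{eq:lower}
\end{equation}
\item[(b)] For each $\eta>0$ there is a preview $L$, independent of $N$, with the following property. For all large $N$, one linear law achieves $E_2\le(1+\eta)E_0/4$ and another achieves $E_\infty\le(1+\eta)E_0$. In both, the followers are identical and have preview $L$, and the leader has preview $O(\ln N)$.
\end{enumerate}
Consequently, as $N\to\infty$, the infimum of $E_2$ over linear laws is $(1+o(1))E_0/4$. The infimum of $E_\infty$ lies between $(1-o(1))E_0/4$ and $(1+o(1))E_0$.
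\end{theorem}

By scaling, we take $\tau=\bar\kappa=1$ in the proof.

\begin{proof}[Proof of (a)]
If $\vartheta\ge1$ there is nothing to prove. Otherwise take $i$ from Lemma~\ref{lem:avg}. On its window, $y_i=gPu_i$, where double summation $P$ is a strictly lower triangular $\Lambda\times\Lambda$ matrix. By \eqref{eq:lin}, $u_i=(I+g\mathcal A)^{-1}F_iy_{i-1}$, where $\mathcal A=K_iP$ is also strictly lower triangular. The loads ahead of and behind vehicle $i$ are independent, so they can be averaged separately. This gives
\[
S_i(g)=g\,\mathcal C(I+g\mathcal A)^{-1}\mathcal B
\]
for constant matrices $\mathcal B,\mathcal C$. Since $\det(I+g\mathcal A)=1$, Schur's formula yields
\[
D(g)=\det\begin{bmatrix}I+g\mathcal A&\mathcal B\\g\,\mathcal C&\bar S\end{bmatrix}.
\]
Only the first $\Lambda$ columns contain $g$. Hence $D$ is a polynomial of degree at most $\Lambda$, with $D(0)=\det\bar S$.

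Let $g(\zeta)=1-\frac\mu2(\zeta+\zeta^{-1})$. This maps the unit circle onto $[1-\mu,1+\mu]$, and $g(1/\rho)=0$. The function $\zeta^\Lambda D(g(\zeta))$ is a polynomial, so every positive power of its modulus is subharmonic. Therefore
\[
\bigl(\rho^{-\Lambda}|D(0)|\bigr)^{1/(2n)}\le\int|D|^{1/(2n)}\,d\omega,
\]
where $\omega$ is the image under $g$ of the Poisson measure at $1/\rho$. The density of $\omega$ is at most a constant times $(\mu^2-(g-1)^2)^{-1/2}$, so $d\omega/d\pi\in L^{4/3}(\pi)$. Let $K$ be the square of its norm in that space. By H\"older's inequality and \eqref{eq:avg}, the right side is at most $K^{1/2}N^{-1/4}$. Squaring and using \eqref{eq:avg} again,
\[
\rho^{-\Lambda/n}(1-\vartheta)\le KN^{-1/2}.
\]
Letting $n\to\infty$ proves \eqref{eq:lower}. The choice $h=\lfloor(\frac12\ln N-\ln\ln N)/\ln\rho\rfloor$ gives $E_2\ge(1-o(1))E_0/4$.
\end{proof}

\paragraph*{A law that aims at the next knot} For (b), each vehicle reproduces its predecessor's knots and drives almost straight between them. In block $j$, write $k=jh+t$ and define the \emph{aim point}
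\[
z_i(t)=y_i(k)+(h-t)\bigl[y_i(k)-y_i(k-1)\bigr],\qquad0\le t\le h.
\]
It is where the vehicle would reach the next knot if it stopped steering. Directly from the definition,
\begin{equation}
z_i(h)=Y_i^{j+1},\qquad z_i(t+1)-z_i(t)=(h-t)\Delta y_i(k).
\label{eq:aim}
\end{equation}
Let $\beta=\rho^{-2}$ and $t^+=\min(t+L,h)$, with $L\ge1$. For $0\le t<h$, the law is
\begin{equation}
v(t)=\beta v(t-1)+(1+\beta)\bigl[z_{i-1}(t^+)-z_i(t)\bigr],\qquad
u_i(k)=\frac{v(t)+c\,\mathbf 1_{t=h-1}}{h-t},
\label{eq:hb}
\end{equation}
with $v(-1)=0$ in each block.

The correction $c$ removes the mean miss. Consider a vehicle with coefficient $g$ that follows the same trail $y_{i-1}$ with the same earlier corrections. Let $x^\circ(h;g)$ be the value of $Y_i^{j+1}-Y_{i-1}^{j+1}$ that it would reach with $c=0$ in the present block. Set
\[
c=-\frac{\int x^\circ(h;g)\,d\pi(g)}{\int g\,d\pi(g)}.
\]
This is a linear function of the trail up to $(j+1)h$, so the law has the form \eqref{eq:lin}. The leader applies the same law to $\Pi y_*$.

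\begin{proof}[Proof of (b)]
Fix $\lambda\in(1/\rho,1)$ and $p\in\{2,\infty\}$. Let $\|\cdot\|$ be the $L^p$ norm over the loads. The errors are continuous in the loads and $\pi$ has full support, so $p=\infty$ gives the worst case. The constants $C,C_1$ below depend only on $\mu$ and $\lambda$. For a fixed road, put
\[
x_i^j(t)=z_i(t)-Y_{i-1}^{j+1},\qquad X_i^j=\max_{0\le t\le h}\lambda^{-t}\|x_i^j(t)\|,\qquad X_i=\sup_jX_i^j,\qquad B_i=\sup_j\|e_i(jh)\|,
\]
with $X_{-1}=B_{-1}=0$.

\emph{Convergence in one block.} Let $d(t)=z_{i-1}(t^+)-Y_{i-1}^{j+1}$. It vanishes for the leader and whenever $t^+=h$. Otherwise it equals $x_{i-1}^j(t+L)-x_{i-1}^j(h)$. Hence $\|d(t)\|\le2\lambda^{t+L}X_{i-1}$. Without the correction, \eqref{eq:aim} and \eqref{eq:hb} give
\[
x(t+1)=(1+\beta)(1-g_i)x(t)-\beta x(t-1)+(1+\beta)g_id(t),\qquad x(-1):=x(0).
\]
Since $(1+\beta)\mu=2/\rho$, the first coefficient is $2\rho^{-1}\cos\varphi$ for a real $\varphi$. The impulse response $\rho^{-t}\sin((t+1)\varphi)/\sin\varphi$ is thus at most $(t+1)\rho^{-t}$ in modulus, for every load. The correction changes only $x(h)$, by $g_ic$, and conditional Jensen gives $\|c\|\le\|x^\circ(h;g_i)\|/(1-\mu)$. By Minkowski's inequality,
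\begin{equation}
X_i^j\le C\bigl(\|x_i^j(0)\|+\lambda^LX_{i-1}\bigr).
\label{eq:block}
\end{equation}
The choice of $c$ also gives $\Ex[x_i^j(h)\mid g_0,\dots,g_{i-1}]=0$. The knot error $e_i((j+1)h)=\sum_{m\le i}x_m^j(h)$ is therefore a sum of martingale differences. Orthogonality for $p=2$, and the triangle inequality for $p=\infty$, give
\begin{equation}
B_i\le(N+1)^{1-1/p}\lambda^h\max_{m\le i}X_m.
\label{eq:mart}
\end{equation}

\emph{Straightness.} By \eqref{eq:aim} and $(t+1)(h-t)\ge h$, we have $\|\Delta y_i(jh+t)\|\le2(t+1)\lambda^tX_i^j/h$ for $0\le t<h$. Hence
\begin{equation}
\sum_{t=1}^{h-1}t\,\|\Delta y_i(jh+t)\|\le C_1X_i^j/h.
\label{eq:straight}
\end{equation}
For any sequence $y$, summation by parts gives the two identities
\begin{gather}
(\Pi y-y)(jh+t')=\sum_{t=1}^{h-1}\frac{\min(t,t')\,(h-\max(t,t'))}{h}\,\Delta y(jh+t),\label{eq:green}\\
h\bigl[y(jh+h)-y(jh+h-1)\bigr]=y(jh+h)-y(jh)+\sum_{t=1}^{h-1}t\,\Delta y(jh+t).\label{eq:slope}
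\end{gather}
The weights in \eqref{eq:green} are at most $t$, and their sum is at most $h^2/8$.

\emph{From block to block.} Apply \eqref{eq:slope} to block $j-1$. With $\|R\|\le C_1X_i^{j-1}/h$, it gives
\[
x_i^j(0)=-\bigl(Y_{i-1}^{j+1}-2Y_{i-1}^j+Y_{i-1}^{j-1}\bigr)+2x_i^{j-1}(h)-x_i^{j-2}(h)+R.
\]
The second difference of the road over the knots is at most $h^2$. Therefore
\[
\|x_i^j(0)\|\le h^2+4B_{i-1}+(3\lambda^h+C_1/h)\max(X_i^{j-1},X_i^{j-2}).
\]
Choose $L$ with $C\lambda^L\le1/4$. Choose $h_0\ge4$ so that $C(3\lambda^h+C_1/h)\le1/2$ for $h\ge h_0$. Since $X_i^j=0$ for sufficiently negative $j$, induction on $j$ in \eqref{eq:block} gives
\begin{equation}
X_i\le2C(h^2+4B_{i-1})+X_{i-1}/2.
\label{eq:rec}
\end{equation}

\emph{Along the convoy.} Let $h$ be the least integer $\ge h_0$ with $8Ch\lambda^h(N+1)^{1-1/p}\le1$. Induction on $i$ in \eqref{eq:rec} and \eqref{eq:mart} gives $X_i\le8Ch^2$ and $B_i\le h$ for all $i\le N$. Write
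\[
e_i=(\Pi y_*-y_*)+\Pi e_i+(y_i-\Pi y_i).
\]
By \eqref{eq:green} and \eqref{eq:straight}, $E_p\le h^2/8+h+8CC_1h$. Finally $h\sim(1-1/p)\ln N/\ln(1/\lambda)$, and $\lambda$ may be taken as close to $1/\rho$ as we wish.
\end{proof}

\begin{remark}
The error of this law is almost entirely the deliberate distance between the road and its chords. The blocks must be long enough for the misses, of relative size about $\rho^{-h}$, to survive summation over $N$ vehicles. The price is sharper steering near the knots: our bound on the curvature driven is $O(\bar\kappa\ln N)$.
\end{remark}

\subsection{The loaded bicycle}

\begin{theorem}[Linear feedforward]
\label{thm:bike}
Consider \eqref{eq:bike}--\eqref{eq:cmd}. Suppose that, for some $\bar m>0$ and fixed tires, $\Theta$ contains the vehicle whose only load is a mass $m$ at the center of mass, for every $m\in[0,\bar m]$. Fix $A\ge2$. There are positive constants $c_1,c_2,L$ such that, for all large $N$:
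\begin{enumerate}
\item[(a)] every linear feedforward with amplification at most $N^A$ has $E_\infty\ge c_1\bar\kappa\ln^2N$;
\item[(b)] some linear feedforward with amplification at most $N^2$ has $E_\infty\le c_2\bar\kappa\ln^2N$. Its followers are identical and have preview $L$, and its leader has preview $O(\ln N)$.
\end{enumerate}
\end{theorem}

In continuous arc length, $D$ is no longer a polynomial. The next lemma takes the place of the degree bound. Its norms are Hilbert--Schmidt norms.

\begin{lemma}[Determinant bound]
\label{lem:had}
Let $\mathcal A$ be a Volterra operator with square-integrable kernel on the space $L_2$ of a finite interval. Let $\mathcal B:\mathbb C^n\to L_2$ and $\mathcal C:L_2\to\mathbb C^n$ be bounded, and let $\mathcal E$ be an $n\times n$ matrix. Then
\[
\ln\bigl|\det\bigl(\mathcal E+\mathcal C(I-\mathcal A)^{-1}\mathcal B\bigr)\bigr|\le\tfrac12\bigl(\|\mathcal A\|^2+\|\mathcal B\|^2+\|\mathcal C\|^2+\|\mathcal E\|^2\bigr).
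\]
\end{lemma}

\begin{proof}
If $\mathcal A$ is a strictly lower triangular matrix, the determinant is that of $\left[\begin{smallmatrix}I-\mathcal A&\mathcal B\\-\mathcal C&\mathcal E\end{smallmatrix}\right]$. Hadamard's inequality for the rows and $1+x\le e^x$ give the bound. In general, project on step functions of a uniform partition and delete the diagonal entries of $\mathcal A$. As the partition is refined, the operators converge in Hilbert--Schmidt norm. The inverses converge too, because $I-\mathcal A$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bike}(a)]
Use only the loads $m\in[0,\bar m]$, and put $g=M_0/(M_0+m)$. Such a load acts on the unladen vehicle as a lateral force $-mV^2y''$. Let $R(s)$ be the unladen closed-loop transfer function from this force to $y$. It is stable and $M_0V^2s^2R(s)\to1$ as $s\to\infty$. So $H=1-M_0V^2s^2R$ is stable and strictly proper, and its impulse response has a finite $L_2$ norm $\|H\|_2$. From $y=T_{\rm unladen}f-(m/M_0)(1-H)y$ we obtain
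\begin{equation}
Q_i(g)=g\bigl[I-(1-g)H\bigr]^{-1}Q_i(1).
\label{eq:lft}
\end{equation}
For the actual loads, the factor in front of $Q_i(1)$ is a stable filter that depends continuously on $g$. The averages below therefore exist.

Write the range of $g$ as $[g_c-r,g_c+r]$, with $g_c>r>0$. Put $g(\zeta)=g_c-\frac r2(\zeta+\zeta^{-1})$, and let $\rho_0>1$ solve $g(\rho_0)=0$. Let $q=4A+2$. In the annulus $1<|\zeta|<\rho_0^{\,q}$, harmonic measure at $\rho_0$ gives mass $1/q$ to the outer circle. Let $\pi$ be the image under $g$ of its normalized restriction to the inner circle, and draw the loads independently from $\pi$.

We may assume $E_\infty<\infty$. Take any $h>0$ with $h^2\ge16E_\infty/\bar\kappa$. Then $\vartheta\le1/2$, and Lemma~\ref{lem:avg} provides $i$ and $D$. Let $\Psi$ map $\xi$ to the mean trail of vehicle $i$ when that vehicle is unladen. Let $\Phi$ map a trail of vehicle $i$ to the mean of $(Y_N^1,\dots,Y_N^n)$. On the window \eqref{eq:window}, independence and \eqref{eq:lft} give
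\[
S_i(g)=g\,\Phi\Psi+g(1-g)\,\Phi H\bigl[I-(1-g)H\bigr]^{-1}\Psi .
\]
As $H$ is a Volterra operator, this is an entire function of $g$, and it vanishes at $0$. We estimate its parts in Hilbert--Schmidt norm.
\begin{itemize}
\item By the choice of $h$, every trail produced by a test path has peak at most $2\|\xi\|_\infty$. Hence $\|\Psi\|^2\le4\Lambda$, $\|\Phi\Psi\|^2\le4n$ and $\|\bar S\|^2\le4n$.
\item On the window, $\|H\|^2\le\Lambda\|H\|_2^2$.
\item $H$ maps $L_2$ to continuous trails with gain at most $\|H\|_2$ in the peak norm, and $\Phi$ has peak gain at most $N^A$. Hence $\|\Phi H\|^2\le nN^{2A}\|H\|_2^2$.
\end{itemize}
Apply Lemma~\ref{lem:had} to $N^{-A}(S_i(g)-\bar S)$. On the outer circle it gives
\[
\ln|D|\le An\ln N+C(n+\Lambda),
\]
where $C$ depends only on the vehicle, the gains, $\bar m$ and $A$. On the inner circle, Jensen's inequality and \eqref{eq:avg} give $\int\ln|D|\,d\pi\le-\frac n2\ln N$. Since $\ln|D(g(\zeta))|$ is subharmonic and $|D(0)|\ge2^{-n}$,
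\[
-n\ln2\le-\Bigl(1-\frac1q\Bigr)\frac n2\ln N+\frac1q\bigl[An\ln N+C(n+\Lambda)\bigr].
\]
The coefficient of $n\ln N$ on the right is $-1/4$. Dividing by $n$ and letting $n\to\infty$ gives $\frac14\ln N\le\ln2+C(1+h)$. This holds for every $h>4\sqrt{E_\infty/\bar\kappa}$, which proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bike}(b)]
Let $\ell=a+b$ and $t^+=\min(t+L,h)$. Each follower fits the path
\[
r_i(jh+t)=Y_{i-1}^j+\frac t{t^+}\bigl[y_{i-1}(jh+t^+)-Y_{i-1}^j\bigr],\qquad0<t\le h,
\]
and applies
\[
f_i=\frac{k_e+(k_\psi+k_e\ell)s}{1+\ell s}\,r_i .
\]
The leader does the same with $\Pi y_*$ in place of a trail. Then $y_i=G_\Omega r_i$, where $G_\Omega$ is causal, stable and strictly proper. By \eqref{eq:lines}, $G_\Omega=1+O(s^2)$. By compactness there is $\sigma>0$ such that the impulse responses of $G_\Omega$ and $(G_\Omega-1)/s^2$ are $O(e^{-2\sigma l})$, uniformly on $\Theta$.

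Set $h=\sigma^{-1}\ln N$ and define
\[
\|x\|_\sigma=\sup_j\sup_{0<t\le h}e^{\sigma t}|x(jh+t)|.
\]
A delay by $l\ge0$ has gain at most $e^{\sigma l}$ in this norm. A polygon $c$ is a sum of ramps that start at the knots, with coefficients equal to its changes of slope. If these are at most $\phi$ in modulus, then
\[
\|G_\Omega x\|_\sigma\le C\|x\|_\sigma,\qquad\|(G_\Omega-1)c\|_\sigma\le C\phi,
\]
with $C$ independent of $N\ge2$, $L$ and $\Omega$. Moreover, $\|\Pi x\|_\infty\le\|x\|_\sigma/N$ and $\|\Pi x\|_\sigma\le\|x\|_\sigma$.

Let $\phi_i$ be the supremum of the absolute changes of slope of $\Pi y_i$. Put $W_i=\|y_i-\Pi y_i\|_\sigma$ and $X_i=\|y_i-\Pi y_{i-1}\|_\sigma$. The fit satisfies
\[
(r_i-\Pi y_{i-1})(jh+t)=\frac t{t^+}(y_{i-1}-\Pi y_{i-1})(jh+t^+),
\]
which is zero when $t^+=h$. So $\|r_i-\Pi y_{i-1}\|_\sigma\le e^{-\sigma L}W_{i-1}$. Choose $L$ with $Ce^{-\sigma L}\le1/4$. The decomposition
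\[
y_i-\Pi y_{i-1}=(G_\Omega-1)\Pi y_{i-1}+G_\Omega(r_i-\Pi y_{i-1})
\]
and the bounds on $\Pi$ give
\[
X_i\le C\phi_{i-1}+\tfrac14W_{i-1},\qquad W_i\le2X_i,\qquad\|\Pi y_i-\Pi y_{i-1}\|_\infty\le\frac{X_i}N,\qquad\phi_i\le\phi_{i-1}+\frac{4X_i}{Nh}.
\]
Thus $Z_i=\max(4C\phi_i,W_i)$ satisfies $X_i\le Z_{i-1}/2$ and $Z_i\le(1+8C/(Nh))Z_{i-1}$. For large $N$, it at most doubles over $N+1$ vehicles. If a trail $x$ has the value $Z$, each of the next $N+1$ trails $y$ therefore satisfies
\[
\|y-\Pi x\|_\infty\le\frac{N+1}NZ+2Z\le4Z.
\]

For $x=\Pi y_*$ we have $Z\le4C\bar\kappa h$, so $E_\infty\le\bar\kappa h^2/8+16C\bar\kappa h$. For any trail with $\|x\|_\infty\le1$ we have $Z\le2N$ when $N$ is large. The amplification is then at most $1+8N\le N^2$.
\end{proof}

\begin{remark}
Adding a fixed probing signal to a linear law does not lower either bound. Half the difference of the errors on the roads $y_*$ and $-y_*$ is the error of the linear part. Both lower bounds let $n\to\infty$ with $N$ fixed, so they concern roads that are long compared with the convoy.
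\end{remark}

\section{Adaptive feedforward}

\subsection{The law}

A linear law must lengthen its blocks as the convoy grows. A vehicle that learns its parameters can meet the knots with a fixed spacing.

We return to \eqref{eq:bike}--\eqref{eq:cmd}, with any compact $\Theta$ for which the gains are stabilizing. At time zero, vehicle $i$ is at $l=-ih$ on the initial straight, with zero lateral state. Its trail behind that point is taken to be zero. During \emph{period} $n=0,1,\dots$, of duration $h/V$, it drives block $j=n-i$. Its predecessor has reached knot $j+1$ when the period starts, so the chord $c$ through $Y_{i-1}^j$ and $Y_{i-1}^{j+1}$ is known. The leader takes its chords from $y_*$. With $t=l-jh$, the feedforward is
\begin{equation}
f=k_ec+k_\psi c'+w_n+\varepsilon\,\mathbf 1_{t>h/2}.
\label{eq:aff}
\end{equation}
The step of size $\varepsilon>0$ is the probing signal, and the constant $w_n$ is chosen below.

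The state relative to the chord, $\z=[y-c\ \ \psi-c'\ \ y'-c'\ \ \psi'\ \ \delta\ \ \delta']^T$, satisfies
\[
\z'=\mathbf A_\Omega\z+\mathbf B\,(w_n+\varepsilon\mathbf 1_{t>h/2}).
\]
The matrix $\mathbf A_\Omega$ is affine in $\Omega$ and is Hurwitz on $\Theta$. Let $\z_n$ be the state at the start of period $n$. Let $\phi_n$ be the change in slope of the chord at that knot, and put $\mathbf v=[0\ 1\ 1\ 0\ 0\ 0]^T$. Then $\z_0=-\phi_0\mathbf v$ and
\begin{equation}
\z_{n+1}=\Xi_\Omega\z_n+\mathbf s_\Omega w_n+\varepsilon\mathbf d_\Omega-\phi_{n+1}\mathbf v,
\label{eq:true}
\end{equation}
where $\Xi_\Omega=e^{\mathbf A_\Omega h}$, and $\mathbf s_\Omega,\mathbf d_\Omega$ are the responses to a unit step after distances $h$ and $h/2$. The first component of $\z_{n+1}$ is the miss $Y_i^{j+1}-Y_{i-1}^{j+1}$.

As $h\to\infty$, $\Xi_\Omega\to0$ and $\mathbf s_\Omega\to[1/k_e\ 0\ \cdots\ 0]^T$, uniformly on $\Theta$. Fix any $h$ so large that, on $\Theta$,
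\begin{equation}
\|\Xi_\Omega\|\le\tfrac18,\qquad0<\|\mathbf s_\Omega\|\le2|(\mathbf s_\Omega)_1|.
\label{eq:h}
\end{equation}

The vehicle holds an estimate $\hat\Omega_n\in\Theta$ and runs a copy of \eqref{eq:true}, starting from $\hat\z_0=\z_0$:
\begin{equation}
\hat\z_{n+1}=\Xi_{\hat\Omega_n}\hat\z_n+\mathbf s_{\hat\Omega_n}w_n+\varepsilon\mathbf d_{\hat\Omega_n}-\phi_{n+1}\mathbf v.
\label{eq:copy}
\end{equation}
It chooses $w_n$ so that the first component of $\hat\z_{n+1}$ is zero. This does not require $\phi_{n+1}$, since $\mathbf v$ has first component zero. The estimate is updated from the vehicle's own slip angles and accelerations over period $n$:
\begin{equation}
\check\Omega_{n+1}=\check\Omega_n+\gamma\Bigl[\int(\x''-\check\Omega_n\al)\al^Tdl\Bigr](I+\gamma\mathbf J_n)^{-1},\qquad\mathbf J_n=\int\al\al^Tdl.
\label{eq:est}
\end{equation}
Here $\gamma>0$, $\check\Omega_0\in\Theta$ is arbitrary, and $\hat\Omega_n$ is a point of $\Theta$ nearest to $\check\Omega_n$ in the Frobenius norm.

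\subsection{Bounded errors}

The probing signal must excite the vehicle whatever trail it receives.

\begin{proposition}[Excitation]
\label{prop:pe}
There is $c_0>0$ such that $\mathbf J_n\succeq c_0\varepsilon^2I$ for all $\Omega\in\Theta$, all $\z_n$ and all $w_n$. Consequently,
\[
\|\hat\Omega_n-\Omega\|_F\le2\operatorname{diam}(\Theta)\,(1+c_0\gamma\varepsilon^2)^{-n}.
\]
\end{proposition}

\begin{proof}
Let $\mathbf u\in\mathbb R^2$ be a unit vector. We first show that the transfer function from $f$ to $\mathbf u^T\al$ is not zero. Differentiating $\alpha_r$ twice in \eqref{eq:bike} gives
\[
(s^2-p_r)\alpha_r=p_f\alpha_f,\qquad[p_f\ \ p_r]=[-s\ \ \ 1+bs]\,\Omega.
\]
Both $p_f$ and $p_r$ have degree at most one, and $p_f\not\equiv0$ because the first column of $\Omega$ is nonzero. The two transfer functions to $\al$ are not both zero, since that would force $\x$, $\delta$, $\delta_c$ and $f$ to vanish. Their ratio $\alpha_r/\alpha_f$ is therefore nonzero and strictly proper. It is not constant, which proves the claim.

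On a block, $\mathbf u^T\al=\varepsilon\chi+\nu$, where $\chi$ is the response from rest to $\mathbf 1_{t>h/2}$. The remainder $\nu$ lies in the solution space $\mathcal N_\Omega$ of the scalar differential equation with characteristic polynomial $s\det(sI-\mathbf A_\Omega)$. The elements of $\mathcal N_\Omega$ are analytic. The function $\chi$ vanishes on the first half of the block and, by the claim, not on the second. So $\chi\notin\mathcal N_\Omega$.

The space $\mathcal N_\Omega$ has dimension seven, and its fundamental solutions depend continuously on $\Omega$. The squared $L_2$ distance from $\chi$ to $\mathcal N_\Omega$ is thus a positive continuous function of $(\Omega,\mathbf u)$ on a compact set. Let $c_0$ be its minimum. Then $\mathbf u^T\mathbf J_n\mathbf u\ge c_0\varepsilon^2$.

Finally, $\x''=\Omega\al$ turns \eqref{eq:est} into $\check\Omega_{n+1}-\Omega=(\check\Omega_n-\Omega)(I+\gamma\mathbf J_n)^{-1}$. Passing to a nearest point of $\Theta$ at most doubles the error.
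\end{proof}

\begin{theorem}[Bounded errors from the predecessor alone]
\label{thm:adapt}
Let $h$ satisfy \eqref{eq:h} and let $\gamma,\varepsilon>0$. Suppose that the convoy starts as described and that every vehicle applies \eqref{eq:aff}, \eqref{eq:copy} and \eqref{eq:est}. There are $K<\infty$ and $\lambda<1$ such that, for every $N$, every road and all parameters $\Omega_0,\dots,\Omega_N\in\Theta$,
\[
|e_i(l)|+|\delta_i(l)|\le K(\bar\kappa+\varepsilon)\quad\text{for all }i,l,\qquad
|e_i(jh)|\le K\lambda^j(\bar\kappa+\varepsilon)\quad\text{for all }i\text{ and }j\ge1.
\]
The constants depend only on the vehicle model, the gains, $\Theta$, $h$ and the product $\gamma\varepsilon^2$.
\end{theorem}

\begin{proof}
Let $C$ denote constants with this dependence, and put $\lambda=\max\{1/2,(1+c_0\gamma\varepsilon^2)^{-1}\}$. We argue by induction on time, over the whole convoy at once. Let
\[
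B_n=\sup\{|e_i(jh)|:0\le i\le N,\ i+j\le n\},\qquad U_n=\bar\kappa+\varepsilon+B_n.
\]
So $B_n$ is the largest knot error made before period $n$. It is nondecreasing, and $B_0=0$.

Fix a vehicle. The three knots that determine $\phi_n$ belong to the road or were passed by its predecessor no later than the start of period $n$. Hence $|\phi_n|\le\bar\kappa h+4B_n/h\le CU_n$. By the choice of $w_n$ and \eqref{eq:h},
\[
\|\mathbf s_{\hat\Omega_n}w_n\|\le\tfrac14\|\hat\z_n\|+C\varepsilon,\qquad\|\hat\z_{n+1}\|\le\tfrac38\|\hat\z_n\|+CU_{n+1}.
\]
As $U_n$ is nondecreasing, this gives $\|\hat\z_n\|+|w_n|\le CU_n$.

The maps $\Omega\mapsto\Xi_\Omega,\mathbf s_\Omega,\mathbf d_\Omega$ are smooth, hence Lipschitz on $\Theta$. Subtracting \eqref{eq:copy} from \eqref{eq:true} and using Proposition~\ref{prop:pe},
\[
\|\z_{n+1}-\hat\z_{n+1}\|\le\tfrac18\|\z_n-\hat\z_n\|+C\lambda^nU_n.
\]
Since $\hat\z_0=\z_0$ and $\lambda\ge1/2$, it follows that $\|\z_{n+1}-\hat\z_{n+1}\|\le C\lambda^nU_n$. The first component of $\hat\z_{n+1}$ is zero, so the miss in period $n$ satisfies
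\begin{equation}
|Y_i^{j+1}-Y_{i-1}^{j+1}|\le C\lambda^nU_n,\qquad n=i+j.
\label{eq:miss}
\end{equation}

The error at $Y_{i-1}^{j+1}$ is at most $B_n$, and is zero for the road itself. Therefore $U_{n+1}\le(1+C\lambda^n)U_n$, and
\[
\sup_nU_n\le(\bar\kappa+\varepsilon)\prod_{n\ge0}(1+C\lambda^n)<\infty.
\]
Within a block, $\|\z\|\le C(\|\z_n\|+|w_n|+\varepsilon)\le CU_n$ and $|c-y_*|\le B_n+\bar\kappa h^2/8$. Both $y-c$ and $\delta$ are components of $\z$, which proves the first bound. For the second, $e_i(jh)$ is the sum of the misses of vehicles $0,\dots,i$ at knot $j$. These occur in periods $j-1,\dots,j-1+i$, so \eqref{eq:miss} bounds them by a geometric series.
\end{proof}

\paragraph*{Why the learning errors do not add up} All vehicles learn at the same time, but in different places. Vehicle $i$ reaches a given knot $i$ periods after the leader, with $i$ more periods of training, so the errors left at that knot are summable. Between knots each vehicle still makes errors of fixed size, at curve entries and through its probing. Its follower never reads them. The adaptive law of \cite{kumar} corrects the steady response on arcs and passes these transients on.

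\section{Conclusions}

For the linearized, noise-free models studied here, predecessor-only following has three regimes.
\begin{itemize}
\item With known loads, the sampled model admits zero error.
\item With unknown loads and linear laws of finite preview, the optimal error has order $\ln^2N$. For the bicycle model this is proved for fixed feedback and polynomially bounded amplification. For the sampled model with independent gains of density bounded below, the root-mean-square constant is exact.
\item With adaptation and probing, the loaded bicycle has errors bounded for every convoy length, without any information from the leader.
\end{itemize}

Three limits remain. The worst-case constant in Theorem~\ref{thm:exact} is known only within a factor of four. The adaptive law passes knots on unchanged, so measurement noise and disturbances would still accumulate; Theorem~\ref{thm:adapt} removes only the accumulation caused by constant unknown loads and tires. Finally, we have not optimized the constants for the bicycle model or run simulations, so the convoy length at which these laws outperform existing designs is not established.

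\begin{thebibliography}{99}
\bibitem{liu} M.~Liu et al., ``Robust lateral control of a convoy of autonomous \& connected vehicles with limited preview,'' arXiv:2011.03587.
\bibitem{kumar} N.~Kumar, S.~Li, and S.~Darbha, ``Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty,'' arXiv:2611.20320, 2026.
\bibitem{seiler} P.~Seiler, A.~Pant, and K.~Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{farnam} A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858.
\bibitem{somisetty} N.~Somisetty and S.~Darbha, ``Lateral string stability in autonomous \& connected vehicle platoons,'' arXiv:2411.07540, 2024.
\bibitem{li1} S.~Li, S.~Darbha, and Y.~Zhou, ``Lateral string stability for vehicle platoons: Formulation, definition, and analysis,'' arXiv:2605.01731, 2026.
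\bibitem{li2} S.~Li, S.~Darbha, and Y.~Zhou, ``Robust lateral string stability and error attenuation for heterogeneous vehicle platoons,'' arXiv:2611.30307, 2026.
\bibitem{swaroop} D.~Swaroop, J.~K. Hedrick, and S.~B. Choi, ``Direct adaptive longitudinal control of vehicle platoons,'' \emph{IEEE Trans. Veh. Technol.}, vol.~50, 2001.
\bibitem{wen} Q.~Wen, S.~Baldi, J.~Wang, W.~Yu, and D.~Liu, ``Correct online estimation of the powertrain time constants in adaptive vehicular platooning,'' arXiv:2608.06835, 2026.
\bibitem{tannenbaum} A.~Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Int. J. Control}, vol.~32, 1980.
\bibitem{polyak} B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~4, 1964.
\bibitem{wu} W.~Wu, J.~Chen, M.~R. Jovanovi\'c, and T.~T. Georgiou, ``Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm,'' arXiv:2409.19882, 2024.
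\bibitem{iglesias} P.~A. Iglesias, ``Tradeoffs in linear time-varying systems: An analogue of Bode's sensitivity integral,'' \emph{Automatica}, vol.~37, 2001.
\bibitem{hoeffding} W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, 1948.
\bibitem{ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\bibitem{zarchan} P.~Zarchan, \emph{Tactical and Strategic Missile Guidance}, 6th~ed. AIAA, 2012.
\bibitem{ioannou} P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\end{thebibliography}

\end{document}
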